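# COUNTING THE INTEGRATIONS NEEDED FOR A SEARCH DIRECTION IN CONTROL PROBLEMS WITH STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Several algorithms for constrained optimal control obtain each search direction by solving, approximately, a convex control problem for the linearized system. We ask how many integrations of that system one direction costs when a state constraint is present. We begin with what is known.

With terminal and control constraints alone, the convex problem concerns a reachable set of finite dimension, and a proximity algorithm such as Gilbert's [1] can be used. Each iteration computes a *support point* of this set by integrating the adjoint equation, minimizing a Hamiltonian and integrating the system. Warga [2] treated state constraints, for which the reachable set consists of functions. Mayne and Polak [3] combined this approach with an exact penalty function and a quadratic term which scales the direction. They proved by compactness that their proximity algorithm finds an acceptable direction after finitely many support points, but gave no bound on their number.

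General convex optimization supplies bounds. Accelerated dual methods reach accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ support points [4], and are used in predictive control [5]. In the Euclidean setting this order is optimal for arbitrary linear constraints [6,7]. For games between a ball and a simplex, Karmarkar, O'Carroll and Sidford [8] need $\varepsilon^{-2/3}$ matrix-vector products, up to logarithms, which matches a lower bound of Kornowski and Shamir [9]. In the presence of a quadratic term this corresponds to $\varepsilon^{-1/3}$. These results do not use the fact that a state constraint varies continuously with time.

That fact changes the exponent. Let $\phi_c(u)<0$ be the optimality function of [3], and let the state constraints have order at least $q$. For smooth data $q=1$ is always permitted. With constants independent of the numbers of states and controls, we prove the following.

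(i) Suppose the $L_2$ gain from the control to the $q$th derivative of the constraints is bounded (A2 below). Then $O(|\phi_c(u)|^{-1/(2q+2)})$ support points suffice.

(ii) Suppose the coefficients of the linearized system are bounded and the direct action of the control on that derivative is known (A3 below). Then $O(|\phi_c(u)|^{-1/(2q+3)}\log(1/|\phi_c(u)|))$ integrations suffice, if they need not be support point computations.

(iii) For deterministic methods which observe only the inputs and outputs of the system and its adjoint, and for unrestricted dimension, (i) is optimal up to a constant and (ii) up to the logarithm.

For $q=1$ the exponents are $1/4$ and $1/5$. Only integrations are counted. The other work in our algorithms is substantial, and we make no claim about running time.

The algorithm for (i) combines the accelerated level method of Lan [10] with a centre of gravity rule in which volume is replaced by the Wills functional [11]. Centroids of enlarged convex sets were used for cutting planes in [12]. For $q=1$ our set of multipliers is essentially the Brownian motion body studied by Gao and Vitale [13]. The algorithm for (ii) rests on an extension of the bound in [8], and (iii) uses the adversary technique of [6,9].

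## 2. THE PROBLEM

Let $T=[0,1]$, let $G$ be the set of measurable controls with values in $\Omega$, and let $x^u$ solve $\dot x=f(x,u,t)$ from a fixed initial state. As in [3], a terminal cost $g_0(u)$ is to be minimized over $G$ subject to $m_E$ terminal constraints $g_1(u)=0$, $m_I$ terminal constraints $g_2(u)\le0$ and $m_S$ state constraints
$$g_3(u)(t)=h_3(x^u(t),t)\le0 .$$

Fix $u\in G$ and a penalty parameter $c>0$. The linearized system is
$$\dot z=A(t)z+B(t)w,\qquad z(0)=0, \tag{1}$$
and the admissible directions $w$ form the set $G_u=G-u$. We write $\|w\|$ for the $L_2$ norm.

Regard each of the $r=1+2m_E+m_I+m_S$ quantities $0,\pm g_1^j,g_2^j,g_3^j$ as a function of time. Together they form a continuous function on $S=\{1,\dots,r\}\times T$. Let $b$ be this function at $u$, let $K:L_2\to C(S)$ be its differential, and let $g$ be the gradient of $g_0$. Put
$$y_0(w)=\tfrac12\|w\|^2+\langle g,w\rangle,\qquad y(w)=b+Kw .$$
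After multiplication by $c$ and removal of a constant, the direction finding problem of [3] is
$$Q:\quad \Phi^*=\min\{\Phi(w)\mid w\in G_u\},\qquad \Phi(w)=y_0(w)+c\max_S y(w). \tag{2}$$
By Jensen's inequality, relaxed controls give the same value. The optimality function is $\phi_c(u)=(\Phi^*-\Phi(0))/c$. A direction $w\in G_u$ is *acceptable* if it passes the test (22) of [3], namely
$$\Phi(w)-\tfrac12\|w\|^2-\Phi(0)\le c\,\phi_c(u)/2. \tag{3}$$

A method is given $\Omega,u,c,g,b$ and the constants in the assumptions below. It learns about $K$ by integrations of two kinds.

- A *forward integration* returns $Kw$ for a chosen $w\in L_2$.
- A *backward integration* returns $K^*\mu$ for a chosen signed measure $\mu$ on $S$.

For a probability measure $\mu$ on $S$, define
$$\ell_w(\mu)=y_0(w)+c\langle\mu,y(w)\rangle,\qquad \psi(\mu)=\min_{w\in G_u}\ell_w(\mu)\le\Phi^*. \tag{4}$$
The minimizer $w(\mu)$ is the projection of $-g-cK^*\mu$ onto $G_u$, which is computed pointwise in time. The pair $(y_0,y)(w(\mu))$ is a support point of the reachable set of [3]. It costs one integration of each kind, and determines $\ell_{w(\mu)}$ and $\psi(\mu)$.

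## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

Fix an integer $q\ge1$. Let $H^q$ be the Sobolev space of functions $y=(y^1,\dots,y^r)$ on $S$ with
$$\|y\|_q^2=\sum_{j=1}^r\Big(\sum_{i<q}|(y^j)^{(i)}(0)|^2+\int_0^1|(y^j)^{(q)}|^2dt\Big).$$
Let $\|\cdot\|_*$ be the dual norm, which is a Hilbert norm. Taylor's formula gives $\|y\|_\infty\le2\|y\|_q$, so $\|\mu\|_*\le2$ for every probability measure. Throughout, $C$ denotes constants depending only on $q$ and $r$.

We always assume A1. Each algorithm uses one of A2 and A3, in which $L>0$.

**A1** The set $\Omega$ is compact and convex, with diameter $d$.

**A2** $\|Kw\|_q\le L\|w\|$ for all $w$.

**A3** $K=K_0+K_1$, where the bounded operator $K_0:L_2\to C(S)$ is given to the method, $K_1$ maps into $H^q$, and $\|(K_1w)^{(q)}\|_\infty\le L\|w\|$ for all $w$.

**Proposition 1**

Let $C_0(t)=h_{3x}(x^u(t),t)$ and $C_{i+1}=\dot C_i+C_iA$. Suppose that $A,B$ are bounded, that $C_0,\dots,C_{q-1}$ are Lipschitz, and that $C_iB=0$ for $i\le q-2$. Let $K_0w$ be the $q$-fold integral of $C_{q-1}Bw$ in the state constraint components, and zero in the others.

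Then A2 and the estimate in A3 hold. The constant $L$ depends only on bounds for the operator norms of $A,B,C_{q-1},C_q$ and of the Jacobians of the terminal constraints.

*Proof*

The first $q-1$ derivatives of $C_0z$ are the functions $C_iz$, which vanish at $0$. The $q$th is $C_qz+C_{q-1}Bw$. The terminal components are constant in time. Now apply the bound $\|z\|_\infty\le e^{\|A\|_\infty}\|B\|_\infty\|w\|$. ∇

For $q=1$ these hypotheses hold whenever $f$ is $C^1$ and $h_3$ is $C^2$. The next result gives a stopping rule which does not require $\phi_c(u)$.

**Proposition 2**

Let $w\in G_u$ satisfy $\Phi(w)\le\Phi^*+\varepsilon$. If
$$\Phi(w)\le\Phi(0)-\varepsilon, \tag{5}$$
then $w$ is acceptable. Moreover (5) holds if $\varepsilon\le c|\phi_c(u)|/2$.

*Proof*

We have $c|\phi_c(u)|\le\Phi(0)-\Phi(w)+\varepsilon$. Under (5) the right side is at most $2(\Phi(0)-\Phi(w))$, which implies (3). The same inequality gives the last assertion. ∇

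Write $\Lambda=c^2L^2$.

**Proposition 3**

Under A2, for probability measures $\mu$ and $\nu$,
$$\psi(\mu)\ge\ell_{w(\nu)}(\mu)-\tfrac12\Lambda\|\mu-\nu\|_*^2. \tag{6}$$

*Proof*

Let $w=w(\nu)$ and $w'\in G_u$. Strong convexity gives $\ell_{w'}(\nu)\ge\ell_w(\nu)+\frac12\|w'-w\|^2$. Hence
$$\ell_{w'}(\mu)-\ell_w(\mu)\ge\tfrac12\|w'-w\|^2-cL\|\mu-\nu\|_*\|w'-w\|\ge-\tfrac12\Lambda\|\mu-\nu\|_*^2 .$$
Minimize over $w'$. ∇

## 4. THE CENTRE OF A SET OF MULTIPLIERS

We need to measure the size of a set of multipliers in a way that does not deteriorate when the time grid is refined. Let $X$ be a nonempty compact convex subset of a Euclidean space $E$, and let $\sigma>0$. Define
$$\pi_X(x)=(2\pi\sigma^2)^{-\dim E/2}\exp\big(-\operatorname{dist}(x,X)^2/2\sigma^2\big),\qquad W_\sigma(X)=\int_E\pi_X .$$
Up to scaling, $W_\sigma$ is the Wills functional. It increases with $X$ and equals $1$ on singletons. The *centre* of $X$ is the mean of the log-concave probability density $\pi_X/W_\sigma(X)$.

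We use Grünbaum's inequality in the following form [14]: under a log-concave probability density, every half-space containing the mean has probability at least $1/e$.

**Proposition 4**

(a) The centre $\zeta$ of $X$ lies in $X$.

(b) If $X'\subset X$ is nonempty, compact and convex, and $\operatorname{dist}(\zeta,X')\ge2\sigma$, then
$$\log W_\sigma(X')\le\log W_\sigma(X)-1/6 .$$

*Proof*

(a) Let $P_X$ be the projection onto $X$. The gradient $\nabla\pi_X=-\sigma^{-2}(x-P_Xx)\pi_X$ has integral zero. Thus $\zeta$ is also the mean of $P_Xx$.

(b) Choose a unit vector $v$ with $\langle v,x'-\zeta\rangle\le-2\sigma$ for all $x'\in X'$. The function $\xi(x)=\langle v,x-P_{X'}x\rangle$ has Lipschitz constant at most $1$. Integration by parts gives
$$\int\xi^2\pi_{X'}=\sigma^2\int(\partial_v\xi)\,\pi_{X'}\le\sigma^2W_\sigma(X').$$
On the half-space $\langle v,x-\zeta\rangle\ge0$ we have $\xi\ge2\sigma$. This half-space therefore carries at most a quarter of the mass of $\pi_{X'}$. On its complement, use $\pi_{X'}\le\pi_X$ and Grünbaum's inequality to obtain
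$$\tfrac34W_\sigma(X')\le(1-1/e)W_\sigma(X).$$
Finally, $\frac43(1-1/e)<e^{-1/6}$. ∇

The next estimate is where regularity in time enters. Its proof is in the Appendix.

**Proposition 5**

Let $X^0$ be the set of probability measures on any finite subset of $S$, and give its linear span the norm $\|\cdot\|_*$. If $k\ge1$ and $\sigma=k^{-q-1/2}$, then
$$\log W_\sigma(X^0)\le Ck .$$

## 5. AN ALGORITHM FOR SOLVING Q BY SUPPORT POINTS

Assume A2 and let $0<\varepsilon\le\Lambda$. The functions $y(w)$, $w\in G_u$, have a common modulus of continuity determined by $b,L,d$. We can therefore choose, without any integration, a finite subset of $S$ whose set $X^0$ of probability measures satisfies
$$\Phi(w)\le\max_{X^0}\ell_w+\varepsilon/2\quad\text{for all }w\in G_u. \tag{7}$$
The algorithm maintains a multiplier $\mu\in X^0$, a direction $w\in G_u$ and a number $\bar\alpha\ge\max_{X^0}\ell_w$.

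**Algorithm 1**

*Data:* $\varepsilon$, $X^0$, and any $\nu\in X^0$.

*Step 0:* Let $\mu$ maximize $\ell_{w(\nu)}$ on $X^0$. Set $w=w(\mu)$ and $\bar\alpha=\max_{X^0}\ell_w$.

*Step 1:* Set $\Delta=\bar\alpha-\psi(\mu)$. If $\Delta\le\varepsilon/2$, stop. Otherwise begin a new phase by setting
$$\alpha=\bar\alpha-\Delta/2,\quad k=(16\Lambda/\Delta)^{1/(2q+2)},\quad \sigma=k^{-q-1/2},\quad X=X^0 .$$

*Step 2:* Let $\zeta$ be the centre of $X$ and set $\nu=\mu+(\zeta-\mu)/k$. Compute $w(\nu)$ and replace $X$ by $X\cap\{\ell_{w(\nu)}\ge\alpha\}$.

*Step 3:* If $X$ is empty, replace $w$ by a convex combination of the directions computed in Step 2 during this phase which satisfies $\max_{X^0}\ell_w\le\alpha$. Then set $\bar\alpha=\alpha$ and go to Step 1.

*Step 4:* Let $\zeta'$ be the point of $X$ nearest to $\zeta$, and set $\mu'=\mu+(\zeta'-\mu)/k$. If $\psi(\mu')>\psi(\mu)$, replace $\mu$ by $\mu'$.

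*Step 5:* If $\psi(\mu)\ge\alpha-\Delta/4$, go to Step 1. Otherwise go to Step 2. ∇

**Theorem 1**

Assume A1 and A2.

(a) For $0<\varepsilon\le c^2L^2$, Algorithm 1 returns $w\in G_u$ with $\Phi(w)\le\Phi^*+\varepsilon$ after at most $C(c^2L^2/\varepsilon)^{1/(2q+2)}$ support points.

(b) If $\phi_c(u)<0$, an acceptable direction can be found, without knowledge of $\phi_c(u)$, using at most
$$C\Big[1+\big(cL^2/|\phi_c(u)|\big)^{1/(2q+2)}\Big]$$
support points.

*Proof*

(a) Since projections are nonexpansive, $\|w(\mu)-w(\nu)\|\le4cL$ in Step 0. By the choice of $\mu$, every $\mu'\in X^0$ satisfies
$$\ell_w(\mu')-\ell_w(\mu)\le c\langle\mu'-\mu,K(w-w(\nu))\rangle\le16\Lambda .$$
Thus $\Delta\le16\Lambda$ initially. As $\Delta$ never increases, $k\ge1$ in every phase, and all multipliers remain in $X^0$.

Step 3 can be carried out. Indeed, if $X$ is empty, the directions $w_i$ of the phase satisfy $\max_{X^0}\min_i\ell_{w_i}<\alpha$. By the minimax theorem some convex combination of the $\ell_{w_i}$ is less than $\alpha$ on $X^0$. Since $\ell_w$ is convex in $w$, the same combination of the $w_i$ will do.

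We now count the passes through Step 4 in one phase. By Propositions 4 and 5, and because $W_\sigma\ge1$ on nonempty sets, at most $Ck$ passes have $\|\zeta'-\zeta\|_*\ge2\sigma$.

In any other pass, $\|\mu'-\nu\|_*\le2\sigma/k$. Also $\ell_{w(\nu)}(\mu)\ge\psi(\mu)$ and $\ell_{w(\nu)}(\zeta')\ge\alpha$. Hence (6) gives
$$\psi(\mu')-\psi(\mu)\ge\frac{\alpha-\psi(\mu)}k-\frac{2\Lambda\sigma^2}{k^2}\ge\frac{\Delta}{4k}-\frac{\Delta}{8k}=\frac{\Delta}{8k}.$$
A total increase of $\Delta/4$ ends the phase, so there are at most $\lceil2k\rceil$ such passes. Each pass uses two support points, so a phase uses at most $Ck$.

Whether a phase ends in Step 3 or in Step 5, it reduces $\Delta$ to at most $3\Delta/4$. The values of $k$ therefore grow at least geometrically, and the last is at most $(32\Lambda/\varepsilon)^{1/(2q+2)}$. This proves the count. On termination, (7) and (4) give
$$\Phi(w)\le\bar\alpha+\varepsilon/2\le\psi(\mu)+\varepsilon\le\Phi^*+\varepsilon .$$

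(b) Run the algorithm with $\varepsilon=\Lambda,\Lambda/2,\dots$ until (5) holds. The value $\Phi(w)$ is available because $w$ is a convex combination of directions already integrated. Apply Proposition 2 and sum the geometric series. ∇

## 6. AN ALGORITHM FOR SYSTEMS WITH BOUNDED COEFFICIENTS

Under A3 we first learn $K_1$ on a coarse time grid. The remainder is handled by the following result. For bilinear games, and up to logarithms, it is due to [8]. We need it for arbitrary convex functions and constraints, and prove it in the Appendix.

**Proposition 6**

Let $X$ be a closed convex subset of the unit ball of a Hilbert space, with $0\in X$. Let $F_1,\dots,F_M$ be given continuous convex functions, and let $a_1,\dots,a_M$ be unknown vectors of norm at most $1$. Put
$$Jx=(\langle a_i,x\rangle)_{i=1}^M,\qquad F(x)=\max_i\{F_i(x)+\langle a_i,x\rangle\}.$$
For $0<\delta\le1$, a point $x\in X$ with $F(x)\le\min_XF+\delta$ can be found using at most $C\delta^{-2/3}(1+\log M)$ evaluations of $J$ and $J^*$.

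**Algorithm 2**

*Step 0:* Set $\bar w=0$ and $R=\max\{d,cL\}$.

*Step 1:* Set
$$k=\lceil(cL/R)^{2/(2q+3)}\rceil,\qquad \rho=Lk^{-q},\qquad \delta=k^{-3/2}/24 .$$
Divide each copy of $T$ in $S$ into $k$ equal intervals. Compute $K_1^*$ on unit masses at $q$ distinct points of each interval. This determines, for every $w$, the piecewise polynomial interpolant $IK_1w$ of degree less than $q$. Put $\tilde K=K_0+IK_1$, and define $a(s)\in L_2$ by
$$\langle a(s),w\rangle=(Kw-\tilde Kw)(s).$$

*Step 2:* Divide each interval into $\lceil1/\delta\rceil$ equal cells $S_i$, and choose $s_i\in S_i$. Apply Proposition 6 with
$$X=\{x\mid\|x\|\le1,\ \bar w+Rx\in G_u\},\qquad a_i=a(s_i)/\rho,$$
$$F_i(x)=\frac1{c\rho R}\Big[y_0(\bar w+Rx)+c\sup_{S_i}\big(y(\bar w)+R\tilde Kx\big)\Big].$$

*Step 3:* Replace $\bar w$ by $\bar w+Rx$. If $\Phi(\bar w)\le\Phi(0)-R^2/8$, stop. Otherwise halve $R$ and go to Step 1. ∇

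**Theorem 2**

Assume A1, A3 and $\phi_c(u)<0$, and put $\kappa=cL^2/|\phi_c(u)|$. Algorithm 2 returns an acceptable direction after at most
$$C\Big[\big(1+\kappa^{1/(2q+3)}\big)\log(2+\kappa)+\log\big(2+d/(cL)\big)\Big]$$
integrations.

*Proof*

Let $w^*$ solve Q. We show by induction that $\|\bar w-w^*\|\le R$ on entry to Step 1. This holds initially because $R\ge d$.

On each interval, $Kw-\tilde Kw$ has $q$ zeros and its $q$th derivative is bounded by $L\|w\|$. By Rolle's theorem its $j$th derivative is bounded by $k^{j-q}L\|w\|$ for $0\le j\le q$. Thus $\|a(s)\|\le\rho$, and $\|a(s)-a(s_i)\|\le\rho\delta$ on $S_i$. Consequently
$$\big|\Phi(\bar w+Rx)/(c\rho R)-F(x)\big|\le\delta\quad\text{on }X .$$
The set $X$ contains $(w^*-\bar w)/R$, and the choice of $k$ gives $c\rho\le Rk^{3/2}$. The new direction therefore satisfies
$$\Phi(\bar w)-\Phi^*\le3\delta c\rho R\le R^2/8 .$$
Strong convexity gives $\|\bar w-w^*\|\le R/2$, completing the induction. By Proposition 2 the output is acceptable, and the algorithm stops at the latest when $R^2\le4c|\phi_c(u)|$.

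Step 1 uses $rqk$ integrations. Each evaluation of $J$, $J^*$ or $y(\bar w)$ uses one. Since $M\le Ck^{5/2}$, one cycle costs at most $Ck\log(2k)$.

At most $C\log(2+d/(cL))$ cycles have $R\ge cL$, and in these $k=1$. In the others $k\le2(cL/R)^{2/(2q+3)}$. This bound grows geometrically and ends at no more than $C\kappa^{1/(2q+3)}$. Summation proves the result. ∇

## 7. LOWER BOUNDS

We now allow any deterministic method in the sense of Section 2. Its integrations may be chosen adaptively, and its output need not lie in the span of the functions it has computed.

**Theorem 3**

Fix $c,L>0$, integers $q,k\ge1$, and a deterministic method which uses at most $k$ integrations. In each of the following cases there is a linear problem, with $4k$ states, $4k$ controls and one state constraint, on which the method fails to return an acceptable direction.

(a) A1 and A2 hold, and $cL^2/|\phi_c(u)|=\gamma_q\,k^{2q+2}$.

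(b) A1 and A3 hold with $K_0=0$, and $cL^2/|\phi_c(u)|=\gamma_q'\,k^{2q+3}$. In addition $A=0$, $\|B\|_\infty\le2$ and $\|C_i\|_\infty\le L$ for $i\le q$.

The constants $\gamma_q,\gamma_q'>0$ depend only on $q$. In both cases the direction $w\in G_u$ returned satisfies $\Phi(w)-\Phi^*>c|\phi_c(u)|/2$.

*Proof*

*The system.* Let $N=2k$ and $n=4k$. Choose a smooth function $\chi$ supported in $(0,1/2)$ with $\|\chi\|=1$ and $|\chi|\le2$. Choose a smooth function $\beta$ supported in $(0,1)$ with maximum $1$ and minimum $-1$. The functions
$$\beta_i(t)=\beta(2nt-n-i+1),\qquad i=1,\dots,n,$$
have disjoint supports in $(1/2,1)$. Take zero cost, $u=0$, and
$$\dot x=\chi(t)Uw(t),\quad x(0)=0,\qquad h_3(x,t)=\rho\sum_i\beta_i(t)(x^i-p^i),$$
where $p\in\mathbb R^n$ and the matrix $U$, with $\|U\|\le1$, are specified below. Writing $\hat w=\int\chi w\,dt$, we have
$$\Phi(w)=\tfrac12\|w\|^2+c\rho\,|U\hat w-p|_\infty. \tag{8}$$
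The assumptions and coefficient bounds in (a) and (b) hold if, respectively,
$$\rho=\frac{L}{(2n)^{q-1/2}\|\beta^{(q)}\|},\qquad \rho=\frac{L}{(2n)^{q}\|\beta^{(q)}\|_\infty}. \tag{9}$$

*The matrix.* Let $e_1,\dots,e_N$ and $e_1',\dots,e_N'$ be orthonormal families in $\mathbb R^n$, with $e_1'=n^{-1/2}(1,\dots,1)$. Put $e'_{N+1}=0$, $\theta=N^{-1/2}$ and $a=c\rho/(3N^{3/2}n^{1/2})$. Define
$$Ue_1=\tfrac12(\theta e_1'-e_2'),\qquad Ue_i=\tfrac12(e_i'-e_{i+1}')\quad(2\le i\le N),\qquad p=\tfrac12a\theta e_1',$$
and let $U$ vanish on the orthogonal complement of the $e_i$. Then $\|U\|\le1$. The vectors
$$v=a\sum_{i=1}^Ne_i,\qquad \lambda=2a\Big(N^{3/2}e_1'+\sum_{i=2}^N(N+1-i)e_i'\Big)$$
satisfy $Uv=p$, $U^T\lambda=v$ and $|\lambda|_1\le n^{1/2}|\lambda|\le c\rho$. By (8),
$$\Phi(w)\ge\tfrac12|\hat w|^2-\langle\lambda,U\hat w-p\rangle\ge\tfrac12|v|^2,$$
with equality for $w=\chi v$. Let $\Omega$ be a ball about $0$ of radius at least $2aN^{1/2}$, so that $\chi v\in G_u$. Then $\Phi^*=a^2N/2$ and $\Phi(0)=3a^2N/2$. Hence
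$$c|\phi_c(u)|=a^2N=c^2\rho^2/(144k^3),$$
and (9) gives the stated values. The test (3) becomes
$$|U\hat w-p|_\infty\le\tfrac23|p|_\infty. \tag{10}$$

*The adversary.* The data given to the method do not depend on $e_1,\dots,e_N$ or $e_2',\dots,e_N'$. We choose these vectors while the method runs. A forward integration is determined by $U\hat w$. A backward integration is determined by $U^T\hat\mu$, where $\hat\mu^i=\int\beta_i\,d\mu$, the integral being over the state constraint component of $S$.

On receiving the $j$th request, choose $e_j$ orthogonal to the earlier $e_i$ and to all vectors $\hat w$ submitted so far, including the current one. Likewise choose $e'_{j+1}$ orthogonal to the earlier $e_i'$ and to all vectors $\hat\mu$ submitted so far.

Since all later vectors obey the same rules, the answer to the $j$th request depends only on $e_1,\dots,e_j$ and $e_1',\dots,e_{j+1}'$. It is therefore consistent with the final $U$. Treat the output $w$ as one more submission, and complete both families by the same rules. This is possible because each choice is subject to at most $3k<n$ linear conditions.

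*The output.* We now have $\hat w\perp e_{k+1}$. The vector
$$\xi=e_1'+\theta(e_2'+\dots+e_{k+1}')$$
satisfies $|\xi|^2=3/2$ and $U^T\xi=\theta e_{k+1}/2$. Hence $\langle\xi,p-U\hat w\rangle=|p|$, and
$$|U\hat w-p|_\infty\ge n^{-1/2}\sqrt{2/3}\,|p|=\sqrt{2/3}\,|p|_\infty .$$
Thus (10) fails. Also, by (8),
$$\Phi(w)-\Phi^*\ge\big(\tfrac32\sqrt{2/3}-\tfrac12\big)a^2N>\tfrac12a^2N. \qquad ∇$$

In case (a) the gain is bounded but the coefficient $C_q$ grows like $\sqrt k$, so there is no conflict with Theorem 2. We do not know whether the logarithm in Theorem 2 can be removed.

## REFERENCES

[1] Gilbert, E.G., "An Iterative Procedure for Computing the Minimum of a Quadratic Form on a Convex Set", SIAM J. Control, Vol 4, pp 61-80, 1966.

[2] Warga, J., "Iterative Procedures for Constrained and Unilateral Optimization Problems", SIAM J. Control and Optimization, Vol 20, pp 360-376, 1982.

[3] Mayne, D.Q. and Polak, E., "An Exact Penalty Function Algorithm for Control Problems with State and Control Constraints", Memorandum UCB/ERL M85/52, University of California, Berkeley, revised 1986.

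[4] Nesterov, Yu., "Excessive Gap Technique in Nonsmooth Convex Minimization", SIAM J. Optimization, Vol 16, pp 235-249, 2005.

[5] Patrinos, P. and Bemporad, A., "An Accelerated Dual Gradient-Projection Algorithm for Embedded Linear Model Predictive Control", IEEE Trans. AC, Vol 59, pp 18-33, 2014.

[6] Nemirovsky, A.S., "Information-Based Complexity of Linear Operator Equations", J. Complexity, Vol 8, pp 153-175, 1992.

[7] Ouyang, Y. and Xu, Y., "Lower Complexity Bounds of First-Order Methods for Convex-Concave Bilinear Saddle-Point Problems", Math. Programming, Vol 185, pp 1-35, 2021.

[8] Karmarkar, I., O'Carroll, L. and Sidford, A., "Solving Matrix Games with Near-Optimal Matvec Complexity", preprint, 2026.

[9] Kornowski, G. and Shamir, O., "The Oracle Complexity of Simplex-Based Matrix Games: Linear Separability and Nash Equilibria", Proc. Conference on Learning Theory, 2025.

[10] Lan, G., "Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization", Math. Programming, Vol 149, pp 1-45, 2015.

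[11] Vitale, R.A., "The Wills Functional and Gaussian Processes", Ann. Probability, Vol 24, pp 2172-2178, 1996.

[12] Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R. and Schneider, J., "Contextual Recommendations and Low-Regret Cutting-Plane Algorithms", Proc. NeurIPS, 2021.

[13] Gao, F. and Vitale, R.A., "Intrinsic Volumes of the Brownian Motion Body", Discrete and Computational Geometry, Vol 26, pp 41-50, 2001.

[14] Lovász, L. and Vempala, S., "The Geometry of Logconcave Functions and Sampling Algorithms", Random Structures and Algorithms, Vol 30, pp 307-358, 2007.

[15] Tseng, P., "A Modified Forward-Backward Splitting Method for Maximal Monotone Mappings", SIAM J. Control and Optimization, Vol 38, pp 431-446, 2000.

[16] Cesa-Bianchi, N., Mansour, Y. and Stoltz, G., "Improved Second-Order Bounds for Prediction with Expert Advice", Machine Learning, Vol 66, pp 321-352, 2007.

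## APPENDIX

### 1. Proof of Proposition 5

We first construct an orthonormal basis of $H^q$, one component at a time. For each dyadic interval of length $2^{-l}$, $l\ge0$, consider the functions supported there which are polynomials of degree less than $q$ on each half and are orthogonal to all polynomials of degree less than $q$. They form a space of dimension $q$. Choose an $L_2$-orthonormal basis of it and integrate each element $q$ times from $0$. The resulting functions vanish outside the interval and are bounded by $2^{-l(q-1/2)}$. Assign them to level $l$.

Add to level $0$ the functions $t^i/i!$, $i<q$, and the $q$-fold integrals of an orthonormal basis of the polynomials of degree less than $q$. These are bounded by $1$. We obtain an orthonormal basis $\{e_i\}$ of $H^q$ in which level $l$ has $n_l\le3qr2^l$ elements and
$$\sum_{i\in\text{level }l}|e_i(s)|\le R_l:=3q\,2^{-l(q-1/2)}\qquad(s\in S). \tag{A1}$$

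For $\mu\in X^0$ put $x_i=\langle\mu,e_i\rangle/\sigma$, and let $Z_i$ be independent standard normal variables. The linear form $\mu\mapsto\sum_i\langle\mu,e_i\rangle Z_i$ is standard Gaussian on the span of $X^0$. Expanding the squared distance in the definition of $W_\sigma$ gives Vitale's formula [11],
$$W_\sigma(X^0)=\mathbb E\exp\max_{\mu\in X^0}\sum_i\big(x_iZ_i-\tfrac12x_i^2\big).$$

For every $\theta>0$,
$$x_iZ_i-\tfrac12x_i^2\le\theta|x_i|+\tfrac12(|Z_i|-\theta)_+^2,$$
and
$$\mathbb E\exp\tfrac12(|Z_i|-\theta)_+^2\le1+\int_0^\infty e^{-\theta^2/2-\theta s}ds=1+\theta^{-1}e^{-\theta^2/2}.$$
Use a value $\theta_l$ at level $l$. By (A1) and independence,
$$\log W_\sigma(X^0)\le\sum_{l\ge0}\Big[\theta_lR_l/\sigma+n_l\log\big(1+\theta_l^{-1}e^{-\theta_l^2/2}\big)\Big]. \tag{A2}$$

Put $t_l=2^l/k$, so that $R_l/\sigma=3qk\,t_l^{1/2-q}$ and $n_l\le3qrk\,t_l$.

If $t_l\le1$, take $\theta_l=t_l^{q+1/2}$. The $l$th term of (A2) is then at most $Ck\,t_l(1+\log(1/t_l))$.

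If $t_l>1$, take $\theta_l=t_l^{1/4}$. The term is then at most $Ck\big(t_l^{-1/4}+t_le^{-\sqrt{t_l}/2}\big)$.

Since $t_{l+1}=2t_l$, these bounds sum to at most $Ck$. ∇

### 2. Proof of Proposition 6

As in [8], we take proximal steps on a model of $J$ which improves as the method runs. The correction step is of Tseng's type [15], and the extra term in the exponential weights is in the spirit of [16].

For $z=(x,p)$, with $x\in X$ and $p$ a probability vector in $\mathbb R^M$, put
$$\mathcal L(x,p)=\sum_ip_iF_i(x)+\langle p,Jx\rangle,\qquad V(z',z)=\tfrac12\|x'-x\|^2+\sum_ip_i'\log(p_i'/p_i).$$
Let $\bar\eta=\delta^{-1/3}$ and $\tau=1/(64\bar\eta^2)$. We maintain a point $z^0=(x^0,p^0)$ with $p^0>0$, and an orthogonal projector $P$ for which $JP$ is known. Initially $x^0=0$, $p^0$ is uniform and $P=0$.

*One iteration.* Evaluate $Jx^0$ and $J^*p^0$. The convex-concave function
$$\tilde{\mathcal L}(x,p)=\mathcal L(x,p)-\langle p-p^0,J(I-P)(x-x^0)\rangle$$
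is then known. For $\eta>0$ let $z=(x,p)$ be the saddle point of
$$\eta\tilde{\mathcal L}(x,p)+\tfrac12\|x-x^0\|^2-\sum_ip_i\log(p_i/p_i^0).$$
It exists by weak compactness, is unique, and has $p>0$. Its optimality conditions give, for all $z'=(x',p')$,
$$\eta[\tilde{\mathcal L}(x,p')-\tilde{\mathcal L}(x',p)]\le V(z',z^0)-V(z',z)-V(z,z^0). \tag{A3}$$

Taking $z'=z^0$ shows that $V(z,z^0)\to0$ as $\eta\to0$. To see that $z$ is continuous in $\eta$, divide (A3) by $\eta$ and add the inequalities for two values of $\eta$, each tested at the other's saddle point. The left sides cancel, and $V(\cdot,z^0)$ is bounded. We may therefore choose $\eta\le\bar\eta$ so that
$$V(z,z^0)\le\tau,\qquad\text{and either }\eta=\bar\eta\text{ or }V(z,z^0)=\tau. \tag{A4}$$

Put
$$\xi=\eta J(I-P)(x-x^0),\qquad \zeta=\eta(I-P)J^*(p-p^0).$$
Enlarge the range of $P$ by the vectors $(I-P)(x-x^0)$ and $\zeta$, obtaining $P^+$. Evaluating $J^*p$, and $J$ on the at most two new basis vectors, determines $\zeta$, $\xi$, $JP^+$ and
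$$\omega_i=\|(P^+-P)a_i\|^2\in[0,1].$$
Define $z^+$ by
$$x^+=P_X(x-\zeta),\qquad p_i^+\propto p_i\exp(\xi_i-\omega_i/4).$$
The next iteration starts from $z^+$ and $P^+$. Each iteration uses at most five evaluations.

*The estimate for one iteration.* By (A4), $\xi_i^2\le\eta^2\|x-x^0\|^2\omega_i\le\omega_i/32$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$\log\sum_ip_ie^{\xi_i-\omega_i/4}\le\langle p,\xi\rangle-\langle p,\omega\rangle/16. \tag{A5}$$

Let $h_i=|\sqrt{p_i}-\sqrt{p_i^0}|$ and $h^2=\sum_ih_i^2$. Relative entropy dominates $h^2$, so $h^2\le V(z,z^0)\le\tau$. Also $|p_i-p_i^0|\le2\sqrt{p_i}\,h_i+h_i^2$. As $\zeta$ lies in the range of $P^+-P$,
$$\|\zeta\|\le\eta\sum_i|p_i-p_i^0|\sqrt{\omega_i}\le\eta\big(2h\langle p,\omega\rangle^{1/2}+h^2\big).$$
Therefore
$$\tfrac12\|\zeta\|^2\le\langle p,\omega\rangle/16+V(z,z^0)/64. \tag{A6}$$

The definition of $z^+$, together with (A5) and (A6), gives
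$$V(z',z^+)\le V(z',z)-\langle p'-p,\xi\rangle+\langle\zeta,x'-x\rangle+\tfrac14\langle p',\omega\rangle+\tfrac1{64}V(z,z^0).$$
Replacing $\tilde{\mathcal L}$ by $\mathcal L$ in (A3) adds $\langle p'-p,\xi\rangle-\langle\zeta,x'-x\rangle$ to its left side. Hence
$$\eta[\mathcal L(x,p')-\mathcal L(x',p)]+\tfrac12V(z,z^0)\le V(z',z^0)-V(z',z^+)+\tfrac14\langle p',\omega\rangle. \tag{A7}$$

*Summation.* For each $i$, the values $\omega_i$ sum over all iterations to at most $\|a_i\|^2\le1$. Initially $V(z',z^0)\le\frac12+\log M$. Put $\Gamma=1+\log M$, and let $(\bar x,\bar p)$ be the average of the points $z$ with weights $\eta$. Summing (A7) and using convexity gives
$$\Big(\sum\eta\Big)[\mathcal L(\bar x,p')-\mathcal L(x',\bar p)]+\tfrac12\sum V(z,z^0)\le\Gamma. \tag{A8}$$

Take $z'=(\bar x,\bar p)$. By (A4), at most $2\Gamma/\tau=128\Gamma\bar\eta^2$ iterations have $\eta<\bar\eta$. After $\lceil129\Gamma\bar\eta^2\rceil$ iterations we therefore have $\sum\eta\ge\Gamma\bar\eta^3=\Gamma/\delta$.

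Finally, in (A8) let $x'$ minimize $F$ on $X$ and let $p'$ maximize $\mathcal L(\bar x,\cdot)$. This gives $F(\bar x)\le\min_XF+\delta$. ∇
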